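# Optimal Choice of the ε-Loss in High Dimensions: Noise Scaling of Linear Support Vector Regression with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the optimal insensitivity ε depends on the noise level σ in linear Support Vector regression without offset, when the inputs are isotropic Gaussian, the regularization is tuned, and the ratio of sample size to dimension tends to δ. For every noise density with finite variance the optimal ε is positive. As σ → 0 it has order σ, σ^{3/2} or σ², according as δ > 1, δ = 1 or δ < 1. If the noise also has finite Fisher information and its location efficiency is not maximal at ε = 0, the optimal ε is within constant factors of σ² divided by the root mean square test error, uniformly in all parameters. The linear law of Smola, Murata, Schölkopf and Müller is recovered as δ → ∞.

## 1 Introduction

A user of Support Vector (SV) regression [15] has to select a tube width ε and a regularization constant $C$. The standard advice on ε goes back to Smola, Murata, Schölkopf and Müller [12]. They consider one location parameter and a symmetric noise density $\phi$, scaled by σ. They show that the width of highest asymptotic efficiency is a fixed multiple of σ, which is nonzero if $\phi'(0)+\phi(0)^2>0$. They also point out that their argument does not cover an SV machine, which fits many parameters from limited data.

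The location argument was transferred to ν-SV regression in [10]. Kwok and Tsang [8] gave an approximate analysis of the regression problem, which again predicts a linear law. When dimension and sample size grow proportionally, the limiting error of a convex estimator is known from Thrampoulidis, Abbasi and Hassibi [14]. Closest to our work, Sifaou, Kammoun and Alouini [11] computed this limit for SV regression and used it to tune ε and $C$ numerically. See [5] for a statistical mechanics treatment. To our knowledge, no earlier theorem describes how the jointly optimal ε depends on σ.

We prove such a theorem in the proportional limit, for the linear machine without offset and with isotropic Gaussian inputs. Let $s^2$ be the mean square test error of the tuned machine. Under the noise assumptions of [12] (finite variance, finite Fisher information and the condition above), the optimal width obeys

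$$\varepsilon_*\asymp\sigma^2/s,$$

with constants that depend only on $\phi$. This is linear in σ when the noise makes up a fixed share of the test error. When there are no more samples than dimensions, linearity fails at small noise, and we find the exact exponents and constants for every noise density with finite variance. These results form Theorem 3. Theorem 1 gives uniqueness and explicit bounds for Gaussian noise. Theorem 2 gives the optimal width at large δ for Laplacian noise, where the location model yields zero.

## 2 Support Vector Regression

Let $\mathbf x_1,\dots,\mathbf x_\ell$ be independent $N(0,\mathbf I_n/n)$ vectors and $y_i=\mathbf w^*\cdot\mathbf x_i+\sigma\xi_i$ with $\sigma>0$. The coordinates of $\mathbf w^*$ are i.i.d. with second moment $r^2\in(0,\infty)$. The $\xi_i$ are i.i.d. with a density $\phi$ and $\mathbb E\xi^2=1$. Symmetry is not assumed. Inputs, target and noise are independent. With $|u|_\varepsilon=(|u|-\varepsilon)_+$, the estimate $\hat{\mathbf w}$ minimizes

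$$\tfrac12\|\mathbf w\|^2+C\sum_{i=1}^{\ell}|y_i-\mathbf w\cdot\mathbf x_i|_\varepsilon .$$

Its mean square test error is $\sigma^2+\|\hat{\mathbf w}-\mathbf w^*\|^2/n$. We let $n\to\infty$ with $\ell/n\to\delta\in(0,\infty)$. All other limits are taken after this one.

The limit is described by a scalar model. For $\alpha>0$ put $U=\sigma\xi+\alpha Z$, where $Z$ is an independent standard normal variable. Let $h$ be the density of $|U|$, which is smooth and positive, and let $S(t)=\mathbb P(|U|>t)$. For $\varepsilon,b\in[0,\infty]$ put $c=\varepsilon+b$ and $\psi(u)=\operatorname{sgn}(u)\min(|u|_\varepsilon,b)$. Define

$$\mu=\mathbb E\psi'(U)=\int_\varepsilon^c h,\qquad A=\mathbb E|\psi(U)|=\int_\varepsilon^c S,\qquad q=\mathbb E\psi(U)^2=2\int_\varepsilon^c(t-\varepsilon)S(t)\,dt,$$

$$\Psi(\alpha,\varepsilon,b)=r^2(1-\delta\mu)^2+\delta q .$$

By dominated convergence, Ψ is continuous on $(0,\infty)\times[0,\infty]^2$. We use the following known result.

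**Fact** ([14, Theorem 3.1 and Section 4]). *Let $0\le\varepsilon<\infty$ and $0<C<\infty$. If $\alpha,b\in(0,\infty)$ satisfy*

$$\delta\mu+b/C=1,\qquad \alpha^2=\Psi(\alpha,\varepsilon,b),\tag{1}$$

*then $\|\hat{\mathbf w}-\mathbf w^*\|^2/n\to\alpha^2$ in probability.*

In [14] the limit is given by the unique minimizing α of a convex–concave problem, for which every stationary point is a saddle point. The stationarity equations are displayed in [4, (1.11)]. For our loss and penalty they read

$$\alpha^2=\frac{\zeta^2+r^2/C^2}{(\nu+1/C)^2},\qquad \zeta^2b^2=\delta q,\qquad \nu b=\delta\mu,\qquad b=\frac1{\nu+1/C}.$$

Eliminating ζ and ν gives (1).

Let us check that (1) has a solution. The function $\omega(t)=\sup_z\mathbb P(z\le\xi\le z+t)$ tends to 0 with $t$, and $\sqrt q\ge A\ge\sigma t(\mu-2\omega(t))$ for all $t>0$. Hence, along any sequence of parameters,

$$q/\sigma^2\to0\ \Longrightarrow\ A/\sigma\to0\ \Longrightarrow\ \mu\to0.\tag{2}$$

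In particular Ψ is bounded away from zero. For each α, the first equation of (1) has a unique root $b(\alpha)\in(0,C)$, which is continuous in α. The difference $\Psi(\alpha,\varepsilon,b(\alpha))-\alpha^2$ is positive for small α and negative for large α, so it has a zero. By the Fact this zero is unique. We call it $\alpha(\varepsilon,C)$.

As in the experiments of [12], we tune $C$ together with ε. Put

$$\alpha_*=\inf_{\varepsilon,C}\alpha(\varepsilon,C),\qquad s^2=\sigma^2+\alpha_*^2 .$$

An *optimal width* $\varepsilon_*$ is any limit in $[0,\infty]$ of widths $\varepsilon_j$ with $\alpha(\varepsilon_j,C_j)\to\alpha_*$ for some $C_j$. Optimal widths always exist, and they include the widths of all exact minimizers. Our results hold for every optimal width.

## 3 The Asymptotically Optimal Width

We first reduce tuning to the minimization of Ψ at one value of α. Reductions of this type have been used to optimize over all convex losses [1, 3, 13]. Those unrestricted optima do not determine the best ε.

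**Lemma 1.** *We have $0<\alpha_*<r$. Every optimal width ε is finite, and there is $b\in(0,\infty]$ with $\delta\mu\le1$ and*

$$\alpha_*^2=\Psi(\alpha_*,\varepsilon,b)=\min_{\varepsilon',b'}\Psi(\alpha_*,\varepsilon',b').$$

*Proof.* We have $\alpha_*>0$ because Ψ is bounded away from zero.

We claim that $\Psi(\alpha,\varepsilon',b')<\alpha^2$ implies $\alpha_*<\alpha$. By continuity we may take $\varepsilon'<\infty$ and $0<b'<\infty$. If $\delta\mu\ge1$, shrink $b'$ until $\delta\mu=1$, which does not increase Ψ, and then shrink it slightly further. So we may assume $\delta\mu<1$. For $C=b'/(1-\delta\mu)$ we have $b(\alpha)=b'$, and the sign change above gives $\alpha(\varepsilon',C)<\alpha$.

The claim shows that $\Psi(\alpha_*,\cdot,\cdot)\ge\alpha_*^2$. Applied with $\alpha=r$, $\varepsilon'=0$ and $b'$ small, where $\mu\sim h(0)b'$ and $q\le b'^2$, it gives $\alpha_*<r$.

Now pass to the limit in (1) along a subsequence of the sequence that defines ε. This gives $b\in[0,\infty]$ with $\delta\mu\le1$ and $\Psi=\alpha_*^2$. Neither $\varepsilon=\infty$ nor $b=0$ is possible, since either would give $\Psi=r^2$. ∎

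We call $(\varepsilon,b)$ an *optimal pair*. From now on all quantities are evaluated at $\alpha=\alpha_*$ and at such a pair. Put $\beta=\delta\mu$ and $v=r^2(1-\beta)\ge0$. Lemma 1 gives

$$\alpha^2=(1-\beta)\,v+\beta\,q/\mu ,\tag{3}$$

$$\text{no pair }(\varepsilon',b')\text{ with the same }\mu\text{ has a smaller }q.\tag{4}$$

Let $\gamma_\alpha$ be the $N(0,\alpha^2)$ density, let $\gamma=\gamma_1$, and set

$$g(t)=t\,h(t)+\alpha^2h'(t)=\mathbb E\big[\sigma\xi\,\big(\gamma_\alpha(t-\sigma\xi)-\gamma_\alpha(t+\sigma\xi)\big)\big].$$

Then $g(t)>0$ for $t>0$, and $\int_0^\infty t\,g(t)\,dt=\mathbb EU^2-\alpha^2=\sigma^2$. The ratio $g(t)/h(t)$ is the conditional mean of $\sigma\xi\operatorname{sgn}U$ given $|U|=t$, which is a form of Tweedie's formula [7]. The next identity says that the optimal width is a weighted average of this conditional mean. All three theorems rest on it. Write

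$$\Delta=h(\varepsilon)-h(c),\qquad M=\int_\varepsilon^c(t-\varepsilon)h,\qquad G_0=\int_\varepsilon^c g,\qquad G_1=\int_\varepsilon^c(t-\varepsilon)g .$$

If $c=\infty$, terms containing $h(c)$ or $S(c)$ are read as 0. This agrees with the limits $th(t)\to0$ and $t^2S(t)\to0$.

**Lemma 2.** *The numbers ε, $v$, Δ and $K=(1-\beta)/\delta+b\,h(c)$ are positive, and*

$$bS(c)=v\,h(c),\qquad A=v\,h(\varepsilon),\qquad M=v\Delta,\qquad(\alpha^2-v)\Delta=\varepsilon\mu-G_0.\tag{5}$$

*Moreover,*

$$\varepsilon=\frac{KG_0+\Delta G_1}{K\mu+\Delta M}.\tag{6}$$

*In particular, ε lies between $G_0/\mu$ and $G_1/M$.*

*Proof.* In the variables $(\varepsilon,c)$,

$$\partial_c\Psi=2\delta\,\big(bS(c)-vh(c)\big),\qquad \partial_\varepsilon\Psi=2\delta\,\big(vh(\varepsilon)-A\big).\tag{7}$$

So $bS(c)=vh(c)$. Also $A\le vh(\varepsilon)$, with equality if $\varepsilon>0$. Since $M=A-bS(c)$, we get $0<M\le v\Delta$. Hence $v$, Δ and $K$ are positive.

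Put $D=\alpha^2-v$. Equation (3) says that $q-\alpha^2\mu=(1-\beta)D/\delta$. We integrate the definition of $g$ and use $q=\int_\varepsilon^c(t-\varepsilon)^2h+b^2S(c)$:

$$G_0=M+\varepsilon\mu-\alpha^2\Delta\le\varepsilon\mu-D\Delta,$$

$$G_1=q-b^2S(c)+\varepsilon M+\alpha^2\big(bh(c)-\mu\big)=\varepsilon M+DK .$$

Therefore $0<KG_0+\Delta G_1\le\varepsilon(K\mu+\Delta M)$. This forces $\varepsilon>0$. Thus $A=vh(\varepsilon)$, and the bounds derived from it are equalities. ∎

We now relate (6) to the location model. Let $h_0(\tau)=\phi(\tau)+\phi(-\tau)$ and $S_0(\tau)=\mathbb P(|\xi|>\tau)$. If the Fisher information $I=\int\phi'^2/\phi$ is finite, put

$$e(\tau)=\frac{h_0(\tau)^2}{I\,S_0(\tau)},\qquad\tau\ge0,$$

with $e=0$ where $S_0=0$. For symmetric $\phi$ this is the efficiency of [12, (14)]. Let $k=\sqrt{2/\pi}$.

**Lemma 3.** *Fix $\phi$, and take any sequence of parameters $(\delta,\sigma,r)$ with optimal pairs.*

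(i) *If $\sigma/\alpha\to0$, then $\mu\to1$, $v\sim\alpha^2$, and*

$$\frac{\varepsilon\alpha}{\sigma^2}=\frac{k}{1-\beta+k^2\beta}+o(1),\qquad 1-\mu\sim\frac{k\varepsilon}{\alpha}.$$

(ii) *If $\sigma/\alpha$ has a limit in $(0,\infty)$, then $\varepsilon\asymp\sigma$, $\mu\asymp1$, $1-\mu\asymp1$ and $v=O(\sigma^2)$.*

(iii) *If $\sigma/\alpha\to\infty$ and $I<\infty$, then $\mu\to0$, $b/\sigma\to0$ and $v\sim q/\mu\sim\alpha^2$. The ratio $\varepsilon/\sigma$ is bounded, and all its limit points maximize $e$.*

*Proof.* The problem is unchanged when $\sigma,r,\alpha,\varepsilon,b,C$ are multiplied by a common factor. We may also pass to subsequences.

In cases (i) and (ii), scale so that $\alpha=1$. Then $U^2$ is uniformly integrable, and $h,S$ converge uniformly to limits $\bar h,\bar S$ with $\bar h$ continuous and positive. Assume $(\varepsilon,c)\to(\bar\varepsilon,\bar c)$ in $[0,\infty]^2$. We show that $\bar\varepsilon<\bar c$.

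Suppose $\bar\varepsilon=\infty$, so that $\mu\to0$. Stein's identity gives $\mu=\mathbb E[Z\psi(U)]$, hence $\mu^2/q\le\mathbb E[Z^2;|U|>\varepsilon]\to0$. The pair $(0,b')$ with the same μ has $\mu\sim\bar h(0)b'$ and $q'\le b'^2$. This contradicts (4).

Suppose instead $\bar\varepsilon=\bar c<\infty$. Then $v\le b/h(\varepsilon)\to0$ and $q/\mu\le b^2/\mu\to0$, which contradicts (3).

So $\bar\varepsilon<\bar c$. It follows that μ, $M$ and $v=A/h(\varepsilon)$ have positive finite limits.

*Case (ii).* By Fatou's lemma, $G_0$ and $G_1$ stay away from zero. Lemma 2 gives $\bar\varepsilon>0$, so $1-\mu\ge\mathbb P(|U|\le\varepsilon)$ stays away from zero too.

*Case (i).* Here $\sigma\to0$ and $\bar h=2\gamma$. The functions $g/\sigma^2$ are bounded by $2\|\gamma'\|_\infty$ and converge pointwise to $2t\gamma(t)$, by dominated convergence. Also $\int_0^\infty tg/\sigma^2=1=\int_0^\infty2t^2\gamma$. Scheffé's lemma, with bounded convergence on $[0,1]$, gives

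$$\int_0^\infty(1+t)\,\big|g(t)/\sigma^2-2t\gamma(t)\big|\,dt\to0.\tag{8}$$

Thus $G_0,G_1=O(\sigma^2)$, and $\varepsilon=O(\sigma^2)$ by Lemma 2. Since Δ has a positive limit, (5) gives $1-v=O(\sigma^2)$. Then

$$\int_0^{\bar c}\bar S=\lim A=\bar h(0)=k=\int_0^\infty\bar S,$$

so $\bar c=\infty$. Consequently μ and $G_1/\sigma^2$ tend to 1, while Δ, $M$ and $G_0/\sigma^2$ tend to $k$. By (5) and uniform integrability, $ch(c)\le c^2S(c)/v\to0$. Hence $\delta=\beta+o(1)$ and $\delta K=1-\beta+o(1)$. Multiplying numerator and denominator of (6) by δ gives the formula for ε.

Since $1-\mu=\int_0^\varepsilon h+S(c)$, it remains to show $S(c)=o(\sigma^2)$ when $c<\infty$. Using $cS(c)\ge vh(c)$ and (8),

$$c\int_c^\infty(t-c)h=c\Big(\int_c^\infty g+h(c)-cS(c)\Big)\le\int_c^\infty tg+(1-v)\,ch(c)=o(\sigma^2).$$

The ratio $h/\gamma$ is increasing, because its derivative is $g/\gamma$. So the left side is at least $cS(c)\,\mathbb E[Z-c\mid Z>c]\sim S(c)$.

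*Case (iii).* Scale so that $\sigma=1$, hence $\alpha\to0$. Since $\int|\phi'|\le\sqrt I$, the density $\phi$ is bounded and uniformly continuous. Thus $h\to h_0$ and $S\to S_0$ uniformly.

By (3), $\min(v,q/\mu)\to0$. As $A=vh(\varepsilon)$ and $A^2\le q/\mu$, we get $A\to0$, and $\mu\to0$ by (2). For any τ with $h_0(\tau)>0$, the pair $(\tau,b')$ with the same μ has $b'\to0$ and $\mu^2/q'\to Ie(\tau)$. So (4) gives

$$\liminf\mu^2/q\ge I\sup e>0 .$$

Integration by parts in ξ and the Cauchy–Schwarz inequality give

$$\mu^2/q\le\mathbb E\big[(\phi'/\phi)^2(\xi);\,|U|>\varepsilon\big].$$

Hence $S(\varepsilon)$ stays away from zero, and we may assume $\varepsilon\to\bar\varepsilon<\infty$ with $S_0(\bar\varepsilon)>0$. Now $A\to0$ forces $b\to0$. Therefore $\mu/b\to h_0(\bar\varepsilon)$ and $q/b^2\to S_0(\bar\varepsilon)$, which shows $e(\bar\varepsilon)=\sup e$. Finally, $v$ and $q/\mu$ are both asymptotic to $bS_0(\bar\varepsilon)/h_0(\bar\varepsilon)$, and by (3) so is $\alpha^2$. ∎

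If $\delta\to\infty$, then $\mu\le1/\delta\to0$, which rules out (i) and (ii) along every subsequence. Together with $\alpha_*<r$, this gives

$$\sigma/\alpha_*\to\infty\quad\text{whenever }\delta\to\infty\text{ or }\sigma/r\to\infty.\tag{9}$$

We now treat two specific noise models and then the general case.

### Gaussian Noise

Let Φ be the standard normal distribution function, $H=\gamma/(1-\Phi)$, and $m(t)=H(t)-t=\mathbb E[Z-t\mid Z>t]$. By [9], $H$ is strictly convex and $0<H'=Hm<1$. So $m$ is strictly decreasing. Its fixed point $\tau_0=0.612\ldots$ is the maximizer of $e$ for Gaussian noise, since $(\log e)'=m(\tau)-\tau$. (The value is printed as 0.6166 in [12].)

**Theorem 1.** *For Gaussian noise and all $\delta,\sigma,r>0$, the optimal width is unique, $\alpha_*$ is attained at a unique finite $C$, and*

$$\tau_0\,\frac{\sigma^2}{s}<\varepsilon_*<\min\Big(\tau_0\,s,\ \frac{\sigma^2}{\tau_0\,s}\Big).$$

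Since $s/\sigma\to1$ in the limits (9), the constant $\tau_0$ cannot be improved in the lower bound or in the bound $\tau_0s$.

*Proof.* Scale so that $s=1$. Then $h=2\gamma$, $h/S=H$ and $g=\sigma^2t\,h$.

*Finite $C$.* By (5), $v\le m(\varepsilon)/H(\varepsilon)<1$. Suppose $c=\infty$. Since $(c'-\varepsilon)/H(c')\to1$, (7) shows that Ψ is strictly increasing in $c'$ for large $c'$, which contradicts minimality. So $b<\infty$, and (1) holds with $C=b/(1-\beta)$.

*Upper bounds.* Let $\langle\cdot\rangle$ denote the average over $t\in(\varepsilon,c)$ with weight $h$. Put $T=\langle t\rangle=\Delta/\mu$, $a=T-\varepsilon$ and $a'=c-T$. Then $a+a'=b$, and $a<a'$ because $h$ decreases. By (5), $v=b/H(c)$ and $v=M/\Delta=a/T$. Hence

$$aH(c)=bT,\qquad\text{equivalently}\qquad a\,m(c)=a'\varepsilon.\tag{10}$$

Thus $\varepsilon<m(c)<m(\varepsilon)$, which gives $\varepsilon<\tau_0<m(\varepsilon)$. By Lemma 2,

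$$T\le\frac{\varepsilon}{\sigma^2}\le\frac{\langle t(t-\varepsilon)\rangle}{\langle t-\varepsilon\rangle}<\frac{\int_\varepsilon^\infty t(t-\varepsilon)h}{\int_\varepsilon^\infty(t-\varepsilon)h}=\frac1{m(\varepsilon)}<\frac1{\tau_0}.$$

*Lower bound.* It suffices to show $T>\tau_0$. Otherwise $m(T)\ge T$, and convexity gives

$$H(c)>H(T)\big(1+a'm(T)\big)\ge2T(1+a'T).$$

By (10) this means $a'-a>2aa'T$. On the other hand, integration by parts and Chebyshev's association inequality give

$$a'-a=\langle t(t-\varepsilon)(c-t)\rangle\le a'\langle t(t-\varepsilon)\rangle\le a'(\varepsilon a+2a^2)\le2aa'T .$$

Here we used $\mathbb EY^2\le2(\mathbb EY)^2$ for a nonnegative $Y$ with log-concave density [2]. This is a contradiction.

*Uniqueness.* Fix $v\in(0,1)$ and regard $\Lambda=q-2v\mu$ as a function of free variables $(\varepsilon,c)$. The ratio $(c-\varepsilon)/H(c)$ increases strictly from 0 to 1 in $c$. So for each ε the unique best $c$ solves $b=vH(c)$. Along this curve, with $m=m(c)$,

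$$\frac{db}{d\varepsilon}=\frac{bm}{1-bm},\qquad \frac{d\Lambda}{d\varepsilon}=2h(\varepsilon)\big(v-J(\varepsilon)\big),$$

where

$$J(\varepsilon)=\frac{A}{h(\varepsilon)}=\int_0^\infty\min(u,b)\,p(u)\,du,\qquad p(u)=\exp(-\varepsilon u-u^2/2).$$

Since $\int_b^\infty up=(b+m)\int_b^\infty p$,

$$J'=\frac{bm}{1-bm}\int_b^\infty p-\int_0^\infty u\min(u,b)\,p<b\Big(\frac{m}{1-bm}-b-m\Big)\int_b^\infty p<0 .$$

The last step is equivalent to $m(b+m)<1$, which holds because $b+m\le H(c)$. Hence a stationary point of Λ is its unique global minimizer.

By (5), an optimal pair is stationary for Λ with its own value of $v$. For two distinct optimal pairs, adding the two strict minimality inequalities gives $(v_1-v_2)(\mu_1-\mu_2)>0$. This is impossible, since $v=r^2(1-\delta\mu)$. ∎

### Laplacian Noise

For Laplacian noise $e$ is maximal only at 0, but Lemma 2 shows that $\varepsilon_*>0$ for every finite δ. That the maximum likelihood loss need not be optimal in high dimensions was observed in [3]. We obtain the size of $\varepsilon_*$ for a class of densities that violate the condition of [12].

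**Theorem 2.** *Let $\phi$ be symmetric with $I<\infty$, and continuously differentiable on some interval $[0,t_0]$ with $\phi'(0+)+\phi(0)^2<0$. Suppose that $e$ is maximal only at 0. Then, for fixed $\sigma,r$ and $\delta\to\infty$,*

$$\varepsilon_*\sim\frac{z\,\sigma}{2\phi(0)\sqrt\delta},\qquad\text{where}\quad2\Phi(z)-1=\frac{\phi(0)^2}{|\phi'(0+)|}.$$

*For Laplacian noise of variance $\sigma^2$ this is $\varepsilon_*\sim\Phi^{-1}(3/4)\,\sigma/\sqrt{2\delta}$.*

*Proof.* Take $\sigma=1$. By (9) and Lemma 3(iii), α, ε and $b$ tend to 0. Also

$$\alpha^2\sim v\sim\frac{b}{2\phi(0)},\qquad\mu\sim2\phi(0)b,\qquad M\sim\phi(0)b^2 .$$

As $v\to0$, we have $\delta\mu\to1$. So $\alpha^2\sim1/(4\phi(0)^2\delta)$.

The relation $M=v\Delta$ gives $\Delta/b\to2\phi(0)^2$. By the mean value theorem, for some $t\in(\varepsilon,c)$,

$$\Delta/b=-2\,\mathbb E\phi'(t+\alpha Z)=2|\phi'(0+)|\,\big(2\Phi(t/\alpha)-1\big)+o(1).$$

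The contribution of $|t+\alpha Z|>t_0$ vanishes here because $\phi'$ is integrable. Thus $t/\alpha\to z$. Since $b=O(\alpha^2)$, also $\varepsilon/\alpha\to z$. In the Laplacian case $\phi(0)^2=1/2$ and $|\phi'(0+)|=1$. ∎

### Arbitrary Noise

Define $\rho>0$ by

$$\rho^2=\tfrac12\Big(B+\sqrt{B^2+4\delta r^2\sigma^2}\Big),\qquad B=\sigma^2+(1-\delta)r^2 .$$

The number $\rho^2$ is the limiting test error of optimally tuned ridge regression [6], but we only use its formula.

**Theorem 3.** *In the model of Section 2, let $\phi$ be any density with unit second moment.*

(a) *For all $\delta,\sigma,r>0$ we have $0<\varepsilon_*<\infty$.*

(b) *For fixed $\delta,r$ and $\sigma\to0$,*

$$\begin{aligned}
\varepsilon_*&\asymp\sigma&&\text{if }\delta>1,\\
\varepsilon_*&\sim\sqrt{\frac{\pi}{2r}}\;\sigma^{3/2}&&\text{if }\delta=1,\\
\varepsilon_*&\sim\frac{\sqrt{2/\pi}}{r\sqrt{1-\delta}\,(1-\delta+2\delta/\pi)}\;\sigma^2&&\text{if }\delta<1.
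\end{aligned}$$

(c) *Let $I<\infty$. If $\delta\to\infty$ or $\sigma/r\to\infty$, then $\varepsilon_*/\sigma$ is bounded and all its limit points maximize $e$.*

(d) *Let $I<\infty$ and suppose that $e$ is not maximal at 0. Then*

$$\varepsilon_*\asymp\frac{\sigma^2}{s}\asymp\frac{\sigma^2}{\rho}\qquad\text{for all }\delta,\sigma,r>0,$$

*with constants that depend only on $\phi$.*

For symmetric $\phi$, the hypothesis on $e$ in (d) follows from the condition $\phi'(0)+\phi(0)^2>0$ of [12]. In particular, (d) covers the polynomial noise models $\phi(t)\propto\exp(-|t/t_1|^p)$ with $p>1$ considered there.

*Proof.* Part (a) is contained in Lemmas 1 and 2. Part (c) follows from (9) and Lemma 3(iii).

(b) Suppose $\alpha=O(\sigma)$ along a subsequence. Then $r^2(1-\delta\mu)^2\le\alpha^2\to0$, so $\mu\to1/\delta$. By (2), $\alpha^2/\sigma^2\ge\delta q/\sigma^2$ stays away from zero. Lemma 3(ii) now gives $\varepsilon_*\asymp\sigma$ and $1/\delta<1$.

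If instead $\sigma/\alpha\to0$ along a subsequence, then $\mu\to1$ by Lemma 3(i), and $\delta\mu\le1$ gives $\delta\le1$.

So the first alternative always holds when $\delta>1$, which proves that case. The second always holds when $\delta\le1$. Then $\beta\to\delta$, and Lemma 3(i) gives

$$\varepsilon_*\sim\frac{k}{1-\delta+k^2\delta}\,\frac{\sigma^2}{\alpha},\qquad \alpha^2\sim r^2(1-\delta\mu).$$

For $\delta<1$ we get $\alpha\to r\sqrt{1-\delta}$. For $\delta=1$ we have $1-\mu\sim k\varepsilon_*/\alpha\sim\sigma^2/\alpha^2$, so $\alpha^2\sim r\sigma$. Substitution gives the two stated formulas.

(d) Consider the three ratios

$$\frac{\varepsilon_*s}{\sigma^2},\qquad\frac{(1-\mu)s^2}{\sigma^2},\qquad\frac{\sigma^2+v}{s^2}.$$

Every sequence of parameters has a subsequence in one of the three cases of Lemma 3. In each case the ratios stay bounded and bounded away from zero. In case (iii) this uses that 0 does not maximize $e$. Hence all three ratios lie in $[1/L,L]$ for some $L$ depending only on $\phi$. The first ratio gives $\varepsilon_*\asymp\sigma^2/s$.

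The function $f(u)=\sigma^2+r^2(1-\delta+\delta\sigma^2/u)-u$ is strictly decreasing and vanishes at $\rho^2$. Since $v=r^2(1-\delta+\delta(1-\mu))$, the other two ratios give

$$f(Ls^2)\le\sigma^2+v-Ls^2\le0\le\sigma^2+v-s^2/L\le f(s^2/L).$$

Thus $s^2/L\le\rho^2\le Ls^2$. ∎

## 4 Conclusions

In the model studied here, the optimal width is a weighted average of the conditional mean of the noise given the scalar residual $U$. When the estimation error is small compared with σ, this reproduces the rule of [12]. When the estimation error dominates, only a fraction of order $\sigma^2/s^2$ of a residual of size $s$ is attributed to noise, and the best tube has width of order $\sigma^2/s$. At small noise the linear rule therefore holds exactly when $\delta>1$.

The proofs concern the proportional limit, isotropic Gaussian inputs and a linear machine without offset. They do not cover general kernels, including the spline kernel used in the experiments of [12]. The corresponding law for a general kernel spectrum is left open.
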